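\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\rev}{\mathsf{rev}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\BOPT}{\mathsf{BOPT}}
\newcommand{\SPA}{\mathsf{SPA}}
\newcommand{\RA}{\mathsf{RA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}
\title{A Runoff Auction and a Bulow--Klemperer Theorem for Bidders with Ex Post ROI Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Runoff Auction for Bidders with Ex Post ROI Constraints}
\institute{}
\maketitle

\begin{abstract}
A bidder with an \emph{ex post} return on investment (ROI) constraint maximizes quasilinear utility, but never pays more than a $1/M$ fraction of what the outcome is worth to her. We study the sale of one item to bidders with a common public ratio $M>1$, and show that the second-price auction is dominated in this model. We give a truthful lottery between the two highest bidders, the \emph{runoff auction}, that never earns less than the second price, earns more in expectation whenever the two highest bids differ, and is itself undominated. For i.i.d.\ values from any bounded regular distribution, the runoff auction with $2n+1$ bidders earns at least the optimal revenue from $n$ bidders. This is tight up to one bidder: for each $n$ and all sufficiently large $M$, every prior-independent truthful auction needs at least $2n$. Moreover, for every $M>1$, such auctions need $\Omega(n)$ additional bidders, and no number of bidders lets deterministic truthful auctions match the two-bidder optimum on all regular distributions.
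\end{abstract}

\section{Introduction}\label{sec:intro}

Advertisers often tell a platform the lowest return on investment (ROI) that they will accept. When this target must hold in each auction, a gap opens between what an advertiser gains and what she may pay. A bidder with target ratio $M$ who can pay up to $v$ for an item values it at $Mv$. Even at the highest price she accepts, she strictly prefers winning to losing.

Lv, Bei, Zheng and Wu~\cite{LBZW} showed how a seller facing one such bidder can use this gap. Under decreasing marginal revenue, their optimal auction serves a bid $v$ below a threshold $D$ with probability $(v/D)^{1/(M-1)}$ and charges the full bid per unit. The probability falls just fast enough to deter underbidding. This auction needs the prior to choose $D$, and it leaves the item unsold with the remaining probability.

A seller with several bidders and no prior would normally run a second-price auction instead. For quasilinear bidders there are two good reasons to do so. First, the auction is \emph{undominated}: a truthful auction that earns at least as much at every bid profile earns the same almost everywhere.\footnote{By Myerson's theory~\cite{Mye}, the second-price auction is optimal for i.i.d.\ truncated equal-revenue values on any interval $[a,b]$ with $a>0$, and this prior has positive density throughout the interval.} Second, by the theorem of Bulow and Klemperer~\cite{BK}, for i.i.d.\ regular values it earns at least as much from $n+1$ bidders as the optimal auction earns from $n$.

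In this paper we ask what happens if the probability withheld by the auction of~\cite{LBZW} is sold to a rival. Can the seller then charge bidders their own bids, with no prior and no risk of earning less than the second price? If so, how close does she come to the optimal revenue?

\subsection{Our Results}
We work in the model of~\cite{LBZW} with one item and a common ratio $M>1$. The \emph{runoff auction} keeps the two highest bids $v_{(1)}\ge v_{(2)}$. The higher one wins with probability
\[
\min\Big\{1,\ \tfrac12\big(v_{(1)}/v_{(2)}\big)^{\frac1{M-1}}\Big\},
\]
and the lower one wins otherwise. The winner pays her own bid, capped at $2^{M-1}v_{(2)}$. We first show that this auction is truthful, dominates the second-price auction, and is not dominated by any truthful auction (Theorem~\ref{thm:dom}).

Our main result is a Bulow--Klemperer theorem for it. For every $M>1$ and i.i.d.\ values from a bounded regular distribution, the runoff auction with $2n+1$ bidders earns at least the optimal revenue from $n$ bidders (Theorem~\ref{thm:main}). This holds even if the benchmark has to meet its incentive and ROI constraints only in expectation over the rivals' values. It follows that with $N\ge3$ bidders the runoff auction earns at least a $\frac12-\frac1N$ fraction of the optimal revenue from the same bidders. Deterministic truthful auctions cannot guarantee more than a $1/M$ fraction, even with the prior.

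Finally, we prove lower bounds. For every $M>1$ and every $N$, there is a regular distribution on which the runoff auction with \emph{two} bidders earns more than any deterministic truthful auction with $N$ bidders (Proposition~\ref{prop:det}). Among all prior-independent truthful auctions, $2n$ bidders are necessary when $M$ is large relative to $n$, and the fraction $\frac12$ cannot be improved as $M\to\infty$. Furthermore, $\Omega(n)$ additional bidders are necessary for every $M>1$, with a constant independent of $M$ (Theorem~\ref{thm:lower}). The number of additional bidders needed thus jumps from one at $M=1$ to $\Theta(n)$ at every $M>1$. Our regular distributions may have an atom at the highest value, and those in the lower bounds do.

\subsection{Related work}
The utility function we use appears in Cavallo \emph{et al.}~\cite{CKSW}, who consider deterministic mechanisms. Lv \emph{et al.}~\cite{LBZW} characterize the randomized truthful auctions and solve the single-bidder problem described above. The power law in the runoff auction is theirs. Zhuang \emph{et al.}~\cite{ZYWWW} extend the characterization to private ratios bounded by $\bar r$, and give deterministic auctions whose guarantee approaches a $1/\bar r$ fraction of the optimal revenue. This is the best multi-bidder guarantee that we know of. Their setting allows private ratios and non-identical bidders, and their auctions use the prior. We assume symmetric bidders, and obtain without a prior a guarantee that does not deteriorate with the ratio. For ex ante ROI constraints, see~\cite{GLP,BDMMZ}.

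A second thread concerns prior-independent auctions~\cite{DRY} and the number of bidders that replaces knowledge of the prior~\cite{BK,EFFTW,BFL}. For quasilinear bidders, Fu \emph{et al.}~\cite{FILS} improve the worst-case ratio of the second-price auction by randomly inflating the second bid, which loses revenue at some profiles. Closest in spirit to our work, Fu, Hartline and Hoy~\cite{FHH} show that the first-price auction is a $5$-approximation in equilibrium for bidders with capacitated utility. Like them, we bound the optimum by splitting a payment into the Myerson payment and a remainder. Proposition~\ref{prop:det} adapts their equal-revenue example. An exact comparison with $2n+1$ bidders requires us to bound the two parts jointly.

Lotteries between two close bids have been used to improve equilibrium welfare in auto-bidding~\cite{Meh,LMP}. In particular, the randomized first-price auction of Liaw, Mehta and Perlroth~\cite{LMP} chooses between two bidders according to their bid ratio and charges the winner her bid. It is not truthful, and the runoff auction differs from it in the probabilities and the price cap. B\"orgers, Li and Wang~\cite{BLW} study undominated mechanisms in general. Without quasilinearity, Kazumura, Mishra and Serizawa~\cite{KMS} show that minimum Walrasian prices maximize ex post revenue within a natural class of deterministic mechanisms, while Baisa~\cite{Bai} shows that selling probability shares can raise expected revenue when there are enough bidders.

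\section{Preliminaries}\label{sec:prel}
A seller has one item. Bidder $i$ has a private \emph{value} $v_i>0$, which is the most she may pay per unit. All bidders have the same public ratio $M>1$, and we write
\[
m=M-1,\qquad K=2^{m}.
\]
An auction maps each bid profile, measurably, to winning probabilities $x_i\ge0$ with $\sum_i x_i\le1$ and expected payments $p_i\ge0$. As in~\cite{LBZW}, the utility of bidder $i$ is
\[
u_i=\begin{cases} Mv_ix_i-p_i&\text{if }p_i\le v_ix_i,\\ -\infty&\text{otherwise.}\end{cases}
\]
In the first case we call the outcome \emph{affordable}. An auction is \emph{truthful} if, whatever the other bids $\vv_{-i}$, bidding $v_i$ maximizes $u_i$ and gives $u_i\ge0$. It is \emph{deterministic} if every $x_i$ takes values in $\{0,1\}$. When $\vv_{-i}$ is fixed we write $x(v)$ and $p(v)$, with $x(0)=p(0)=0$. The Myerson payment is $\widetilde p(v)=vx(v)-\int_0^vx(z)\diff z$.

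\begin{definition}[Admissibility]
A pair $(x,p)$ is admissible if $x$ is non-decreasing with values in $[0,1]$, and for all $0\le z<v$,
\begin{equation}\label{eq:adm}
0\le p(v)\le vx(v),\qquad p(v)-p(z)\le Mv\,\big(x(v)-x(z)\big).
\end{equation}
\end{definition}
Averages of admissible pairs are admissible. The next lemma is essentially part of the characterization in~\cite{LBZW}. We reprove it in Appendix~\ref{app:basic} because we make no differentiability assumption.

\begin{lemma}\label{lem:adm}
In a truthful auction, the pair $(x,p)$ of each bidder is admissible for every $\vv_{-i}$. For every admissible pair, the rebate $M\widetilde p-p$ is non-decreasing.
\end{lemma}

\begin{definition}[Regularity]
A distribution $F$ is regular if it is the law of $V(q)$ for a uniform quantile $q\in[0,1]$, where $V:[0,1]\to[0,\infty)$ is continuous and non-increasing, $\bar v=V(0)>0$, and $R(q)=qV(q)$ is concave.
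\end{definition}
In particular, regular distributions are bounded throughout this paper. We write
\[
S(z)=\Pr[v\ge z],\qquad \rho(z)=zS(z),\qquad \bar\rho(z)=\max_{y\ge z}\rho(y).
\]
The following standard facts are also proved in Appendix~\ref{app:basic}. The last one is the familiar decomposition of a concave revenue curve into triangles.

\begin{lemma}\label{lem:reg}
Let $F$ be regular. Then $V$ is absolutely continuous, $S$ is continuous on $[0,\bar v]$, and $S(V(q))=q$ whenever $V(q)<\bar v$. Moreover:
\begin{enumerate}
\item $\rho(z)\ge(1-S(z))\bar\rho(z)$ for $0<z<\bar v$;
\item $q^2|V'(q)|\le R(q)/(1-q)$ for almost every $q$;
\item there is a measure $\mu$ on $(0,1)$ with $q^2|V'(q)|=\mu((0,q])$ almost everywhere and $V=V(1)+\int V_s\diff\mu(s)$, where $V_s(q)=1/\max\{q,s\}-1$.
\end{enumerate}
\end{lemma}

For values drawn i.i.d.\ from $F$, let $\rev(A,F)$ be the expected revenue of auction $A$. Let $\SPA_N(F)$ and $\RA_N(F)$ be the revenues of the second-price and runoff auctions with $N$ bidders. Let $\OPT_n(F)$ be the supremum of the revenue over truthful $n$-bidder auctions. Let $\BOPT_n(F)$ be the supremum over the $n$-bidder auctions whose interim rules $(\E_{\vv_{-i}}x_i,\E_{\vv_{-i}}p_i)$ are admissible on $[0,\bar v]$. By Lemma~\ref{lem:adm}, this class contains the truthful auctions, as well as the Bayesian incentive compatible auctions with interim ROI constraints. Hence $\BOPT_n\ge\OPT_n$.

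We use \emph{Hardy's lemma} twice. If $\alpha,\beta\ge0$ and $\int_a^y\alpha\le\int_a^y\beta$ for all $y\in[a,b]$, then $\int_a^b\varphi\alpha\le\int_a^b\varphi\beta$ for every non-negative non-increasing $\varphi$. This follows by integrating over the level sets of $\varphi$.

\section{An Auction That Dominates the Second-Price Auction}\label{sec:dom}
In this section we define the runoff auction and compare it with other auctions profile by profile. Let
\[
\theta(t)=\begin{cases}\min\{1,\frac12t^{1/m}\}&\text{if }t\ge1,\\[2pt] \max\{0,1-\frac12t^{-1/m}\}&\text{if }0<t\le1,\end{cases}
\]
so that $\theta(t)+\theta(1/t)=1$.

\begin{definition}[Runoff Auction]
Among $N\ge2$ bidders, the two highest are finalists, with ties broken by index. A finalist who bids $b$ against the other finalist's bid $w$ wins with probability $\theta(b/w)$, and pays $\min\{b,Kw\}$ if she wins. Losers pay nothing.
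\end{definition}

A truthful winner never pays more than her value, so the ROI constraint holds for every outcome of the lottery. The expected revenue at a profile is $v_{(2)}h(v_{(1)}/v_{(2)})$, where
\begin{equation}\label{eq:h}
h(t)=\begin{cases}1+\frac12(t-1)t^{1/m}&\text{if }1\le t\le K,\\ K&\text{if }t\ge K.\end{cases}
\end{equation}

\begin{theorem}[Dominance]\label{thm:dom}
For every $M>1$ and $N\ge2$:
\begin{enumerate}
\item The runoff auction is truthful. It remains so if the bidders have different ratios, all at least $M$.
\item It always sells the item at a price of at least $v_{(2)}$. Its expected revenue exceeds $v_{(2)}$ whenever $v_{(1)}>v_{(2)}$.
\item A truthful auction that earns at least as much as the runoff auction at every profile earns exactly as much at every profile.
\end{enumerate}
\end{theorem}

Given the highest rival bid $w$, the leader faces the auction of~\cite{LBZW} with threshold $D=Kw$. This threshold gives her one half of the item at a tie, and the runner-up receives what she does not. The runner-up holds the smaller share, so a change in the bid ratio moves that share by a larger \emph{relative} amount. This is why the runner-up can also be charged her full bid.

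\begin{example}
Let $M=2$. Bids of $3$ and $2$ win with probabilities $\frac34$ and $\frac14$, for a revenue of $\frac{11}4$. For two values uniform on $[0,1]$, the ratio $r=v_{(2)}/v_{(1)}$ is uniform and independent of $v_{(1)}$, so
\[
\RA_2=\frac23\left(\int_0^{1/2}2r\diff r+\int_{1/2}^1\Big(r+\frac{1-r}{2r}\Big)\diff r\right)=\frac14+\frac{\ln2}3\approx0.481 .
\]
The second-price auction earns $\frac13$, or $\frac5{12}\approx0.417$ with the best reserve price.
\end{example}

We first record when a bidder can be charged her bid.

\begin{lemma}\label{lem:pyb}
Suppose that $x$ is constant on $[D,\infty)$, that $x(b)/b^{1/m}$ is non-decreasing on $(0,D]$, and that $p(b)=\min\{b,D\}x(b)$. Then bidding truthfully is affordable and optimal for a bidder with any ratio $M'\ge M$.
\end{lemma}
\begin{proof}
Let $v$ be the value and $b^*=\min\{v,D\}$. Bidding $v$ gives the outcome of $b^*$, which is affordable. A bid above $b^*$ gives the same outcome if $v\ge D$. If $v<D$, it gives either nothing or an unaffordable outcome. A bid $b\le b^*$ gives utility at most $(M'v-b)(b/b^*)^{1/m}x(b^*)$, with equality at $b^*$. This bound is non-decreasing in $b$, because $(M'v-b)b^{1/m}$ has derivative $\frac1mb^{1/m-1}(M'v-Mb)\ge0$.
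\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dom}]
Fix a bidder, let $w$ be the highest rival bid, and put $D=Kw$. Her allocation is $\theta(b/w)$ times the indicator of being a finalist. This indicator is non-decreasing in $b$ and equals $1$ for $b>w$. The function $\theta(t)/t^{1/m}$ is constant on $[1,K]$. For $t\le1$ it equals $\max\{0,y-y^2/2\}$ with $y=t^{-1/m}\ge1$, so it is non-decreasing in $t$. Lemma~\ref{lem:pyb} now gives part~1. Part~2 follows from the definition and~\eqref{eq:h}.

For part~3, let $(x,p)$ be this bidder's pair in a truthful auction $A$ that never earns less than the runoff auction. If she bids $z\in(w,D]$, then $A$ earns at most $w+(z-w)x(z)$, and the runoff auction earns $w+(z-w)(z/D)^{1/m}$. Hence $x(z)\ge(z/D)^{1/m}$ on $(w,D]$. In particular $x=1$ on $[D,\infty)$, where she is the only bidder who pays. Therefore $p(D)=D$, and~\eqref{eq:adm} gives $p\le D$ on $[D,\infty)$.

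Let $u(z)=Mzx(z)-p(z)\ge mzx(z)$. By Lemma~\ref{lem:adm}, the function $u(z)-M\int_0^zx$ is non-decreasing. For $z\in(w,D)$ we get
\[
mD=u(D)\ge mzx(z)+M\int_z^D(y/D)^{1/m}\diff y=mD+mz\big(x(z)-(z/D)^{1/m}\big).
\]
Thus $x(z)=(z/D)^{1/m}$, and $A$ earns no more than the runoff auction whenever the highest bid is unique. If it is tied, the runoff auction earns $v_{(1)}$, which $A$ cannot exceed.
\qed
\end{proof}

\section{Optimal Revenue from Doubled Competition}\label{sec:main}
We now compare the runoff auction with a seller who knows the prior.

\begin{theorem}[Doubling]\label{thm:main}
For every $M>1$, every $n\ge1$, every $N\ge2n+1$ and every regular $F$,
\[
\RA_N(F)\ \ge\ \BOPT_n(F)\ \ge\ \OPT_n(F).
\]
\end{theorem}

The factor two is easy to see in the limit $M\to\infty$ with $F$ fixed. The runoff auction then earns the average of the two highest values. Among $2n$ bidders, this is at least the average of the maxima of two groups of $n$. For finite $M$ this argument fails, because the expected highest value can exceed the optimal revenue by any factor. We must show that the price cap $Kv_{(2)}$ costs the runoff auction little more than the incentive constraints cost the benchmark.

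Both costs are expressed through one measure on $(0,\bar v)$:
\[
\diff\ell(z)=\frac{S(z)}{\bar\rho(z)}\diff z\ \le\ \frac{\diff z}{z}.
\]
Under Myerson payments, an allocation rule $X$ leaves the rent $\int XS\diff z$. The proof has three steps.
\begin{enumerate}
\item The benchmark can recover at most the part of this rent below a threshold $D$ with $\int_0^DX\diff\ell\le m$ (Lemma~\ref{lem:upper}).
\item The runoff auction recovers a discounted version of the rent of any rule $Y\le1$, even if $\int Y\diff\ell$ is somewhat larger than $m$ (Lemma~\ref{lem:runoff}). We use this room to take $Y$ larger than $X$ (Lemma~\ref{lem:boost}).
\item What remains is an inequality that does not involve $M$ and is linear in $V$. We verify it on the curves $V_s$ (Lemma~\ref{lem:poly}).
\end{enumerate}

\begin{lemma}\label{lem:upper}
Let $(X,P)$ be admissible, and let $D$ be the largest number in $[0,\bar v]$ with $\int_0^DX\diff\ell\le m$. Then
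\[
\E[P(v)]\le\E[vX(v)]-\int_D^{\bar v}XS\diff z .
\]
\end{lemma}
\begin{proof}
If $D=\bar v$, the claim follows from $P\le vX$. Otherwise $\int_0^DX\diff\ell=m$. Put $U(z)=\int_0^zX$ and $\widetilde P(z)=zX(z)-U(z)$, and let
\[
B(z)=\sup_{0\le y\le z}\big(P(y)-\widetilde P(y)\big).
\]
Since $\E\widetilde P=\E[vX]-\int_0^{\bar v}XS\diff z$, it suffices to prove $\E B\le\int_0^DXS\diff z$.

The function $B$ is non-decreasing and $0\le B\le U$. By Lemma~\ref{lem:adm}, the increments of $P-\widetilde P$ are at most those of the non-decreasing function $m\widetilde P$. The same is then true of $B$, so $\diff B\le m\diff\widetilde P=mz\diff X$ in the Riemann--Stieltjes sense.

Let $\lambda=\bar\rho(D)$. Define $k=S\cdot(1-\lambda/\bar\rho)$ on $[0,D]$ and $k=0$ on $[D,\bar v]$. This function is continuous and non-increasing. Also $0\le z(S(z)-k(z))\le\lambda$, because the middle expression is $\lambda\rho(z)/\bar\rho(z)$ below $D$ and $\rho(z)$ above $D$. Integrating by parts,
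\[
\int k\diff B=\int B\diff(-k)\le\int U\diff(-k)=\int_0^D kX\diff z=\int_0^DXS\diff z-\lambda m .
\]
In addition, $\int(S-k)\diff B\le m\int z(S-k)\diff X\le\lambda m$. The two left-hand sides sum to $\int_0^{\bar v}S\diff B=\E B$.
\qed
\end{proof}

\begin{lemma}\label{lem:runoff}
Let $Y:(0,\bar v)\to[0,1]$ be measurable with $\int Y\diff\ell\le m+\min\{\frac m4,\frac12\}$. Then for $N\ge2$,
\begin{equation}\label{eq:runoff}
\RA_N\ge\SPA_N+\frac{N-1}2\int_0^{\bar v}YS(1-S)^N\diff z ,
\end{equation}
and the right-hand side is non-decreasing in $N$.
\end{lemma}
\begin{proof}
Let $g(t)=\int_1^t2h'(r)\diff r/r$, which is constant for $t\ge K$. On $(1,K)$ we have $2h'(r)=r^{1/m}\big(1+\frac{1-1/r}m\big)\ge1$. Hence $g(t)\ge\min\{\ln t,g(K)\}$ for all $t\ge1$. Substituting $y=r^{1/m}$ gives
\[
g(K)=m+\int_1^2(1-y^{-m})\diff y .
\]
The last integral is increasing and concave in $m$. It equals $0$ at $m=0$ and $\frac12$ at $m=2$, so it is at least $\min\{\frac m4,\frac12\}$. Since also $Y\diff\ell\le\diff z/z$, we obtain
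\begin{equation}\label{eq:cum}
\int_w^yY\diff\ell\le\min\{\ln(y/w),g(K)\}\le g(y/w)\qquad(0<w\le y\le\bar v).
\end{equation}

Let $w$ be the highest of $N-1$ values. If the remaining bidder has value $v>w$, the runoff auction earns $\int_w^vh'(z/w)\diff z$ more than the second price. By symmetry,
\[
\RA_N-\SPA_N=N\,\E_w\int_w^{\bar v}h'(z/w)S(z)\diff z=\frac N2\,\E_w\int_w^{\bar v}\rho(z)\,\frac{\partial g(z/w)}{\partial z}\diff z .
\]
Lemma~\ref{lem:reg} gives $\rho(z)\ge(1-S(w))\bar\rho(z)$ for $z\ge w$. The function $\bar\rho$ is non-increasing and $\bar\rho\diff\ell=S\diff z$. Hardy's lemma and~\eqref{eq:cum} therefore give
\[
\RA_N-\SPA_N\ge\frac N2\,\E_w\Big[(1-S(w))\int_w^{\bar v}YS\diff z\Big].
\]
For $z<\bar v$ we have
\[
\E\big[(1-S(w))\mathbf 1_{w<z}\big]=\int_0^{1-S(z)}t\cdot(N-1)t^{N-2}\diff t=\frac{N-1}N(1-S(z))^N .
\]
Exchanging the order of integration proves~\eqref{eq:runoff}.

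When $N$ increases by one, $\SPA_N$ increases by $\int NS^2(1-S)^{N-1}\diff z$. The other term changes by $\frac12\int YS(1-S)^N(1-NS)\diff z\ge-\frac12\int NS^2(1-S)^N\diff z$. The total change is non-negative.
\qed
\end{proof}

Now fix an $n$-bidder auction with admissible interim rules. Let $(X,P)$ be their average, so that the revenue is $n\E[P(v)]$, and take $D$ from Lemma~\ref{lem:upper}. The item can go to a bidder with quantile at most $q$ only if there is one. This gives the standard feasibility condition (see~\cite{Bor})
\begin{equation}\label{eq:border}
n\int_0^qX(V(y))\diff y\le1-(1-q)^n=n\int_0^q(1-y)^{n-1}\diff y .
\end{equation}
Define
\[
\chi(q)=\tfrac14(1-q)\big(1-(1-q)^{2n-2}\big),\qquad \tau(q)=(1-q)^{2n+1}\big(1+\chi(q)\big).
\]

\begin{lemma}\label{lem:boost}
The function $Y(z)=X(z)\big(1+\chi(S(z))\big)\mathbf 1_{z\le D}$ satisfies the hypotheses of Lemma~\ref{lem:runoff}.
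\end{lemma}
\begin{proof}
We use the bounds $0\le\chi(q)\le\frac14$ and $\chi(q)\le\frac{n-1}2q(1-q)$.

Toss $n$ coins, each showing heads with probability $q>0$. Given that a head occurs, the position of the first one has a non-increasing probability mass function. On average, at least $(n-1)/2$ tosses follow it. Counting the expected number of heads gives
\[
nq\ge\big(1-(1-q)^n\big)\big(1+\tfrac{n-1}2q\big).
\]
For $q=S(z)$, monotonicity of $X$ and~\eqref{eq:border} give $nqX(z)\le1-(1-q)^n$. Together these show $Y\le1$.

Next, $\int_0^DX\chi(S)\diff\ell\le m/4$ by the choice of $D$. The integrand vanishes below $V(1)$. Above $V(1)$ we substitute $z=V(q)$, and Lemma~\ref{lem:reg} gives
\[
\diff\ell\le\frac{q|V'(q)|}{R(q)}\diff q\le\frac{\diff q}{q(1-q)} .
\]
So the same integral is also at most $\frac{n-1}2\int_0^1X(V(q))\diff q\le\frac12$, by~\eqref{eq:border}. Adding $\int_0^DX\diff\ell\le m$ completes the proof.
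\qed
\end{proof}

The last ingredient is a statement about polynomials, which we prove in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
We have $\tau\le1$. For $s\in(0,1)$, the function
\[
\Phi_s(q)=\begin{cases}1/s-1&\text{if }q<s,\\ (1-\tau(q))/q-1&\text{if }q\ge s\end{cases}
\]
is non-negative and non-increasing on $[0,1]$. If $Q$ is the second smallest of $2n+1$ independent uniform quantiles, then $n\int_0^1(1-q)^{n-1}\Phi_s(q)\diff q\le\E[V_s(Q)]$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
For $N\ge2n+1$, Lemmas~\ref{lem:runoff} and~\ref{lem:boost} give
\[
\RA_N\ge\SPA_{2n+1}+n\int_0^DXS\,\tau(S)\diff z .
\]
Combining this with Lemma~\ref{lem:upper} and $\tau\le1$, we get
\begin{align*}
n\E[P]-\RA_N+\SPA_{2n+1}&\le n\E[vX(v)]-n\int_0^{\bar v}XS\,\tau(S)\diff z\\
&=n\int_0^1X(V(q))\,\Phi(q)\diff q ,
\end{align*}
where $\Phi(q)=V(q)-q|V'(q)|\tau(q)$. The equality uses the substitution $z=V(q)$ and $\tau(1)=0$.

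By Lemma~\ref{lem:reg}, $\Phi=V(1)+\int\Phi_s\diff\mu(s)$ almost everywhere. By Lemma~\ref{lem:poly}, this function is non-negative and non-increasing. We apply Hardy's lemma to~\eqref{eq:border}, and then the last part of Lemma~\ref{lem:poly}:
\begin{align*}
n\int_0^1X(V(q))\Phi(q)\diff q&\le n\int_0^1(1-q)^{n-1}\Phi(q)\diff q\\
&\le V(1)+\int\E[V_s(Q)]\diff\mu(s)=\E[V(Q)]=\SPA_{2n+1}.
\end{align*}
Hence $n\E[P]\le\RA_N$.
\qed
\end{proof}

\begin{corollary}\label{cor:approx}
For every $M>1$, $N\ge3$ and regular $F$,
\[
\RA_N(F)\ge\frac{\lfloor(N-1)/2\rfloor}{N}\,\OPT_N(F)\ge\Big(\frac12-\frac1N\Big)\OPT_N(F).
\]
\end{corollary}
\begin{proof}
In a truthful $N$-bidder auction, keep the $n$ bidders with the largest expected payments. Fix the other bids at values for which the conditional revenue from these $n$ bidders is at least its mean. The result is a truthful $n$-bidder auction, so $\OPT_n\ge\frac nN\OPT_N$. Apply Theorem~\ref{thm:main} with $n=\lfloor(N-1)/2\rfloor$.
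\qed
\end{proof}

\section{Lower Bounds on the Number of Bidders}\label{sec:lower}
All our lower bounds use shifted and truncated equal-revenue distributions. Given the number $N$ of bidders, $c\ge0$ and $H\ge1/N$, let $F_{c,H}$ be the distribution with
\[
V(q)=c+\min\{1/(Nq),H\}.
\]
It is regular, and $S(c+y)=1/(Ny)$ for $1/N\le y\le H$. We first show that randomization is indispensable.

\begin{proposition}\label{prop:det}
For every $M>1$ and $N$, there is a regular $F$ such that $\rev(A,F)<\RA_2(F)$ for every deterministic truthful $N$-bidder auction $A$.
\end{proposition}
\begin{proof}
Fix $\vv_{-i}$ and let $z$ be the infimum of bidder $i$'s winning bids. By~\eqref{eq:adm}, she pays at most $z$ when she wins. Under $F_{c,H}$ we have $(z-c)S(z)\le1/N$, so $\E[p_i-cx_i]\le1/N$ and $\rev(A,F_{c,H})\le c+1$.

Take $H=e^N$ and $c=H/(K-1)$. Any two values then have ratio at most $K$, so by~\eqref{eq:h} the runoff auction earns at least their average. Thus $\RA_2\ge\E[v]=c+(1+\ln(NH))/N>c+1$.
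\qed
\end{proof}

We turn to arbitrary truthful auctions. Let $N^*(n,M)$ be the least $N\ge n$ for which a single truthful $N$-bidder auction earns at least $\OPT_n(F)$ on every regular $F$. The auction may depend on $n$ and $M$. Theorem~\ref{thm:main} shows that $N^*(n,M)\le2n+1$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
There are a function $\varepsilon(M)$, tending to $0$ as $M\to\infty$, and an absolute constant $\eta_0>0$ such that:
\begin{enumerate}
\item For all $N\ge n\ge1$ and every truthful $N$-bidder auction $A$, some regular $F$ has
\[
\rev(A,F)\le\frac Nn\Big(\frac12+\varepsilon(M)\Big)\OPT_n(F).
\]
In particular, $N^*(n,M)\in\{2n,2n+1\}$ for each $n$ and all sufficiently large $M$.
\item For all $M>1$ and $n\ge1$, we have $N^*(n,M)\ge(1+\eta_0)(n-1)$.
\end{enumerate}
\end{theorem}

With $N=n$, part~1 shows that the constant $\frac12$ in Corollary~\ref{cor:approx} is the best possible for large $M$. Its proof also explains the even split in the runoff auction. Suppose that a clear leader receives a share $\xi$. She can then be charged at most a fraction $\xi$ of her value. Only the remaining share $1-\xi$ is available to raise her payment if her value is far higher still. A seller who does not know where the distribution ends must balance the two.

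We prove part~1 here and part~2 in Appendix~\ref{app:lower}.

\begin{proof}[of part~1]
For $1\le\kappa\le L$, consider the following $n$-bidder auction. If exactly one bid $b$ is at least $\kappa$, it wins with probability $\min\{1,(b/L)^{1/m}\}$ at unit price $\min\{b,L\}$. Otherwise nothing is sold. This auction is truthful by Lemma~\ref{lem:pyb}. Under $F_{0,L}$, all rivals of a given bidder are below $\kappa$ with probability at least $1-1/\kappa$. Hence
\begin{equation}\label{eq:optlow}
\OPT_n(F_{0,L})\ge\frac nN\Big(1-\frac1\kappa\Big)\Big(1+m\big(1-(\kappa/L)^{1/m}\big)\Big).
\end{equation}
Let $H=e^{\sqrt M}$ and $H'=e^{M^2}$. Below, every $o(1)$ depends only on $M$. With $\kappa=M$, \eqref{eq:optlow} gives
\[
\OPT_n(F_{0,H})\ge(1-o(1))\frac nN\sqrt M,\qquad \OPT_n(F_{0,H'})\ge(1-o(1))\frac nNM .
\]

Now consider $A$. Given $\vv_{-i}$, the expected payment of bidder $i$ under $F_{0,L}$ is $G_i(L)/N$, where
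\[
G_i(L)=\frac{p(L)}L+\int_{1/N}^L\frac{p(z)}{z^2}\diff z=Np(1/N)+\int_{1/N}^L\frac{\diff p(z)}z .
\]
Lemma~\ref{lem:adm} gives $\diff p\le Mz\diff x$. Since $Np(1/N)\le x(1/N)$, it follows that
\begin{equation}\label{eq:G}
0\le G_i\le M,\qquad G_i(H')\le G_i(H)+M(1-x(H)).
\end{equation}
Let $\xi=\frac1N\sum_i\E[x_i(H,\vv_{-i})]$, with the rivals drawn from $F_{0,H}$. Bidders with values at most $1$ pay at most $1$ in total. For $1\le z\le H$ we have $p(z)\le zx(H)$. Therefore
\[
\rev(A,F_{0,H})\le1+\xi(1+\ln H)=(\xi+o(1))\sqrt M .
\]
Couple the two distributions through their quantiles. The profile $\vv_{-i}$ then differs between them with probability at most $1/H$, so~\eqref{eq:G} gives
\[
\rev(A,F_{0,H'})\le\frac MH+\rev(A,F_{0,H})+M(1-\xi)=(1-\xi+o(1))M .
\]
One of $\xi$ and $1-\xi$ is at most $\frac12$, which proves the bound. It implies $N^*(n,M)\ge2n/(1+2\varepsilon(M))$, and this exceeds $2n-1$ for large $M$.
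\qed
\end{proof}

Taking $n=N$ and $\kappa=\sqrt L\to\infty$ in~\eqref{eq:optlow} gives a revenue approaching $M$. By the proof of Proposition~\ref{prop:det}, deterministic truthful auctions earn at most $1$ on $F_{0,L}$. So they cannot guarantee more than a $1/M$ fraction of the optimal revenue, as stated in the introduction.

\section{Conclusion}
With a common ex post ROI ratio $M>1$, a seller who runs the second-price auction can earn more by holding a runoff between the two highest bidders. For i.i.d.\ regular values, the runoff auction with $2n+1$ bidders earns the optimal revenue from $n$. No prior-independent truthful auction achieves this with fewer than $2n$ bidders for all $M$.

We have not determined whether $2n$ bidders always suffice. For a fixed $M$, our bounds give $N^*(n,M)-n=\Theta(n)$ but not the leading constant. Another direction is to extend the runoff auction to several ad slots, where the probability withheld from one bidder could be offered to several rivals.

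\appendix

\section{Proofs of Lemmas~\ref{lem:adm} and~\ref{lem:reg}}\label{app:basic}
\begin{proof}[of Lemma~\ref{lem:adm}]
Let $z<v$. The truthful outcome is affordable, and the outcome of $z$ is affordable for $v$ but not better for her. This gives~\eqref{eq:adm}. Suppose that $d=x(z)-x(v)>0$. Then $p(v)\le p(z)-Mvd\le zx(v)$, so a bidder with value $z$ can afford the outcome of $v$. She gains at least $M(v-z)d>0$ by taking it, a contradiction. Hence $x$ is non-decreasing.

For an admissible pair, let $u(v)=Mvx(v)-p(v)$. By~\eqref{eq:adm}, $u(v)-u(z)\ge M(v-z)x(z)$. Summing over finer and finer partitions of $[z,v]$ gives $u(v)-u(z)\ge M\int_z^vx$. So $M\widetilde p(v)-p(v)=u(v)-M\int_0^vx$ is non-decreasing.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:reg}]
The function $V=R/q$ is continuous, monotone and locally Lipschitz on $(0,1)$, hence absolutely continuous. Using right derivatives,
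\[
q^2|V'(q)|=R(q)-qR'(q),
\]
which is non-decreasing and right-continuous because $R$ is concave. So $V$ is constant on an initial interval, possibly trivial, and strictly decreasing afterwards. This gives the claims about $S$.

Item~1 is trivial if $S(z)=1$. Otherwise $z=V(q)$ with $q=S(z)$, and $\bar\rho(z)=\max_{y\le q}R(y)$. Concavity and $R(1)\ge0$ give $R(q)\ge\frac{1-q}{1-y}R(y)\ge(1-q)R(y)$ for $y\le q$.

Item~2 follows from $0\le R(1)\le R(q)+(1-q)R'(q)$. It also shows that $q^2|V'(q)|\to0$ as $q\to0$, so this function equals $\mu((0,q])$ for a measure $\mu$ on $(0,1)$. Item~3 follows by exchanging the integrals in $V(q)=V(1)+\int_q^1y^{-2}\mu((0,y])\diff y$.
\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
\begin{proof}
With $t=1-q$, we have $(1-\tau(q))/q=\sigma(t)$, where
\[
\sigma(t)=\sum_{j=0}^{2n}t^j-\frac14\sum_{j=2n+2}^{4n-1}t^j .
\]
The second sum is empty for $n=1$. We have $\sigma(0)=1$, and on $[0,1]$,
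\[
\sigma'(t)\ge t^{2n}\Big(n(2n+1)-\tfrac14(n-1)(6n+1)\Big)\ge0 .
\]
Thus $\sigma\ge1$, which gives $\tau\le1$ and $\Phi_s\ge0$. Since also $(1-\tau(s))/s\le1/s$, the function $\Phi_s$ is non-increasing.

Put $y=1-s$. Direct integration gives
\[
1+n\int_0^1(1-q)^{n-1}\Phi_s(q)\diff q=\sum_{j=0}^{n-1}y^j+\sum_{j=n}^{3n}\frac njy^j-\frac14\sum_{j=3n+2}^{5n-1}\frac njy^j .
\]
The derivative of $(1-(1-q)^{2n+1})/q$ is $-\Pr[Q\le q]/q^2$. Therefore
\[
1+\E[V_s(Q)]=1+\int_s^1\frac{\Pr[Q\le q]}{q^2}\diff q=\sum_{j=0}^{2n}y^j .
\]
We must show that $\sum_ja_jy^j\ge0$, where
\[
a_j=\begin{cases}1-n/j&\text{if }n\le j\le2n,\\ -n/j&\text{if }2n<j\le3n,\\ n/(4j)&\text{if }3n+2\le j\le5n-1,\end{cases}
\]
and $a_j=0$ otherwise. These coefficients satisfy
\[
\sum_jja_j=\frac{n(n+1)}2-n^2+\frac{n(n-1)}2=0 .
\]
Let $\Lambda$ be the affine function that agrees with $j\mapsto y^j$ at $2n$ and $3n$. By convexity, $y^j\le\Lambda(j)$ between these points and $y^j\ge\Lambda(j)$ elsewhere. Given the signs of the $a_j$,
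\[
\sum_ja_jy^j\ge\sum_ja_j\Lambda(j)=\Lambda(0)\sum_ja_j .
\]
As $\Lambda$ is decreasing and $\Lambda(2n)>0$, we have $\Lambda(0)>0$. It remains to check that $\sum_ja_j\ge0$.

For $n=1$ the sum is $\frac16$. For $n\ge2$, convexity of $1/j$ gives
\begin{align*}
\sum_{j=n}^{3n}\frac nj&\le n\ln\frac{3n+\frac12}{n-\frac12}\le n\ln3+\frac{4n}{6n-3}\le\frac{11n}{10}+\frac89,\\
\frac14\sum_{j=3n+2}^{5n-1}\frac nj&\ge\frac n4\cdot\frac{2n-2}{4n+\frac12}\ge\frac n8-\frac9{64}.
\end{align*}
Hence $\sum_ja_j\ge n+1-\frac{11n}{10}-\frac89+\frac n8-\frac9{64}=\frac n{40}-\frac{17}{576}>0$.
\qed
\end{proof}

\section{Proof of Part 2 of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
By part~1, there is an absolute constant $M_0$ such that $N^*(n,M)\ge\frac32n$ for $M>M_0$. For $n\le3$ the claim holds with any $\eta_0\le\frac12$. So let $1<M\le M_0$ and $N\ge n\ge4$. Let $A$ be a truthful $N$-bidder auction that earns at least $\OPT_n(F)$ on every regular $F$, and put $\eta=1-(n-1)/N$. Since $N\ge(1+\eta)(n-1)$, it suffices to bound $\eta$ below by a positive absolute constant.

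Let $c=1/m$. For $1/N<H\le1$, define the \emph{profit} of an $N$-bidder auction $A'$ as $\Pi_H(A')=\E\sum_i(p_i-cx_i)$ under $F_{c,H}$. For a truthful auction this is at most $H$. Write $w_i=\max_{j\ne i}v_j$.

\medskip\noindent\emph{Step 1: $A$ nearly maximizes profit.}
Let $A'$ be truthful. As in the proof of Corollary~\ref{cor:approx}, fixing some bids gives a truthful auction for $n-1$ bidders with profit at least $(1-\eta)\Pi_H(A')$. Add an $n$th bidder, who receives all unsold probability at unit price $c$ if she bids at least $c$, and nothing otherwise. The resulting auction is truthful and earns at least $c+(1-\eta)\Pi_H(A')$. Since $\Pi_H(A)\ge\rev(A,F_{c,H})-c\ge\OPT_n(F_{c,H})-c$, we get
\begin{equation}\label{eq:near}
\Pi_H(A)\ge\Pi_H(A')-\eta .
\end{equation}

\medskip\noindent\emph{Step 2: $A$ gives a clear leader almost the whole item.}
Let $\bar v=c+H$, and define $A'$ as follows.
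\begin{itemize}
\item If all bids are below $\bar v$, run $A$.
\item If at least two bids reach $\bar v$, the lowest-indexed of these bidders buys the item at price $\bar v$.
\item If only bidder $i$ reaches $\bar v$, she buys the item at price $p'=\min\{\bar v,\ p+M\bar v(1-x)\}$, where $(x,p)$ is her outcome in $A$ at $(\bar v,\vv_{-i})$.
\end{itemize}

We check that $A'$ is truthful. A bidder with $w_i\ge\bar v$ faces either the posted price $\bar v$ or no offer. Suppose that $w_i<\bar v$. At value $\bar v$, she can afford $(1,p')$ and weakly prefers it to $(x,p)$, hence to the outcome of every lower bid. The same holds at higher values, since $(1,p')$ has the largest allocation. If a value $z<\bar v$ can afford $(1,p')$, then $p'=p+M\bar v(1-x)\le z$. This implies $p\le zx$ and $Mz-p'\le Mzx-p$. So the deviation is no better than one available in $A$.

In the second case above, $A'$ earns the largest possible profit. In the third case, $A$ earns profit at most $p-cx+(w_i-c)(1-x)$. Since $p'\ge p+\bar v(1-x)$, the auction $A'$ gains at least $(1-x)(\bar v-w_i)$. A value equals $\bar v$ with probability $1/(NH)\ge1/N$. So~\eqref{eq:near} gives, for $z=c+H$,
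\[
\frac1N\sum_i\E\big[(1-x_i(z,\vv_{-i}))(z-w_i)\mathbf 1_{w_i<z}\big]\le\eta ,
\]
where $x_i$ is the allocation rule of $A$. We may take this expectation under $F_{c,1}$, because the two laws agree on $\{w_i<z\}$. The inequality is trivial for $z\le c+1/N$, so it holds for all $z\in[c,c+1]$. Let $\delta=1/100$. Integrating over $z$, keeping only $z\in[w_i,w_i+\delta]$, and using monotonicity of $x_i$, we obtain
\begin{equation}\label{eq:eff}
\frac1N\sum_i\E\big[(1-x_i(w_i+\delta,\vv_{-i}))\mathbf 1_{w_i+\delta\le c+1}\big]\le\frac{2\eta}{\delta^2}.
\end{equation}

\medskip\noindent\emph{Step 3: $A$ earns little more than the second price.}
Consider a profile drawn from $F_{c,1}$, with highest bidder $i$, and let $z=w_i+\delta$. If $v_i\le z$, the profit is at most $z-c$. Otherwise let $x=x_i(z,\vv_{-i})$. Since $Mv_i-c\le M(c+1)-c=M+1$, inequality~\eqref{eq:adm} gives
\[
p_i-cx_i\le(z-c)x+(M+1)(1-x).
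\]
The other bidders contribute at most $(z-c)(1-x)$. Given $\vv_{-i}$, the event $v_i>z$ has probability at most $1/(N\delta)$, and it requires $z\le c+1$. By~\eqref{eq:eff},
\[
\Pi_1(A)\le\E[v_{(2)}]-c+\delta+2(M+1)\eta/\delta^3 .
\]

On the other hand, $(K-1)c=(2^m-1)/m\ge\ln2>\frac12$. Hence~\eqref{eq:h} shows that the runoff auction earns at least $v_{(2)}+\frac12(v_{(1)}-v_{(2)})$ at every profile in $[c,c+1]^N$. For $N\ge4$ we have $(1-2/N)^N\ge\frac1{16}$, so
\[
\E[v_{(1)}-v_{(2)}]\ge\int_{1/2}^1\frac1y\Big(1-\frac1{Ny}\Big)^{N-1}\diff y\ge\frac{\ln2}{16}>\frac1{25}.
\]
The profit of the runoff auction is therefore at least $\E[v_{(2)}]-c+\frac1{50}$. Taking it as $A'$ in~\eqref{eq:near} gives
\[
\frac1{100}\le\eta\,\big(1+2\cdot10^6(M_0+1)\big),
\]
which is the required lower bound on $\eta$.
\qed
\end{proof}

\end{document}
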